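# Learning Under Moral Hazard without Homogeneity: Square-Root Regret by Steering Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under moral hazard, a policy-maker can neither choose nor observe the actions she cares about. In the multitasking principal–agent problem with $d$ tasks, $\sqrt T$ regret is attainable when all costs are homogeneous of one known degree, while unstructured contract design needs exponentially many samples. We prove that $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret is attainable whenever the principal's utility is a Lipschitz concave function of mean performance. No parametric form, curvature, or substitutability between tasks is needed. The key is that hidden actions can be steered to any attainable target with cumulative error $\widetilde O(d\sqrt T)$, however weakly the agents respond to incentives. The same theorem gives the optimal $t^{-1/2}$ last-iterate rate in expectation, up to logarithms, for stochastic monotone variational inequalities in every fixed dimension.

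## 1 INTRODUCTION

Incentive schemes are increasingly tuned on data. A delivery platform pays for speed, accuracy and ratings, and revises its bonuses as results come in. It does not see how couriers divide their effort, and it does not know how one task raises or lowers the cost of another. A health insurer that pays hospitals for several quality scores is in the same position. Both face moral hazard (Holmström, 1979), and both pay for every experiment they run.

The standard model of such situations is the multitasking problem of Holmström and Milgrom (1991). Zuo (2024) studied it as a learning problem. If every agent's cost is homogeneous of the same degree $k$, the optimal linear contract is $\theta^*/k$, where $\theta^*$ lists the values of the tasks. For known $k$, instrumental regression then gives $\widetilde O(d\sqrt T)$ regret, and the principal never has to learn anything about the costs. At the other extreme, without structural assumptions, contract design with $m$ outcomes has minimax regret $\widetilde\Theta(T^{m/(m+1)})$ (Ai et al., 2026).

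We ask whether efficient learning is possible when the optimal contract depends on an unknown, nonparametric cost. The natural condition is that the principal's utility be concave in the effort she induces. This is the multitask form of the regularity condition of Myerson (1981), and homogeneity is a special case.

Regularity makes the problem concave in a variable that the principal does not control. Finding a contract that induces a given effort is a convex problem. But even for smooth responses, solving it to accuracy $\varepsilon$ fixes the effort only to accuracy $\sqrt\varepsilon$, so stochastic gradient descent guarantees a cumulative error of only $T^{3/4}$. Earlier multidimensional $\sqrt T$ bounds avoid this loss by assuming that the response has a well-conditioned Jacobian. We show that the monotonicity implied by best responses is enough.

### 1.1 Contributions

We first prove a *steering theorem* (Theorem 1). Given noisy evaluations of a monotone map in dimension $d$, one can play points whose variational-inequality gaps sum to $\widetilde O(d\sqrt T)$. Strong monotonicity is not assumed, and the Lipschitz constant enters only through logarithms. As a result, the principal can hold mean performance near any attainable target while she is still learning how to induce it.

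We then prove that *regularity suffices for learning* (Theorem 2). The regret is $\widetilde O(d^7\sqrt T)$, and the theorem allows biased signals, nonlinear benefits and approximate regularity. In the model of Zuo (2024), it replaces homogeneity of a known degree by convexity of the expected payment, and responses may even be discontinuous (Corollary 3). The exponent of $T$ is optimal in both theorems. We do not claim that the powers of $d$ are optimal.

Finally, we show that regularity must hold for the population and not only for each agent. Two homogeneous types of different degrees can force linear regret for $e^{\Omega(d)}$ rounds (Proposition 2).

### 1.2 Related Work

**Contract Theory.** Online contract design was introduced by Ho et al. (2014). Its unrestricted form was studied by Zhu et al. (2023) and settled by Ai et al. (2026), who also exploit monotonicity of responses. Chen et al. (2024) obtain polynomial sample complexity under stochastic dominance and diminishing returns. Zuo (2024) raises biased signals as an open direction.

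**Revealed Preferences and Pricing.** Our two-level plan, which optimizes over target actions and induces each target in turn, is due to Roth et al. (2016). They assume a strongly concave follower and bound the number of queries by $\mathrm{poly}(d,1/\varepsilon)$. For multiproduct pricing with revenue concave in demand, Besbes and Zeevi (2012) obtain regret $\widetilde O(T^{(d+2)/(d+3)})$. Miao and Wang (2024) obtain $\widetilde O(d^{3.25}\sqrt T)$. They do not need monotonicity, but they assume a nondegenerate Lipschitz Jacobian and smooth, strongly concave revenue. For a single price, regularity alone gives $\widetilde O(\sqrt T)$ (Singla and Wang, 2024). Barakat et al. (2026) study hidden-convex losses under geometric and smoothness conditions on the reparametrization.

**Stochastic Variational Inequalities.** Recursive regularization finds a point of residual $\varepsilon$ from $\widetilde O(\varepsilon^{-2})$ samples (Allen-Zhu, 2018; Foster et al., 2019; Chen and Luo, 2024; see also Alacaoglu, 2026). These bounds concern the returned point, and exploring and then committing turns them into a cumulative bound of order $T^{2/3}$. For played iterates, the best published anytime rate we know is $O(t^{-1/4})$ (Kim and Alacaoglu, 2026). That method is simple and dimension-free. Ours is centralized and pays a factor $d$.

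**Cutting Planes and Bandit Problems.** We use recursive regularization and center-of-gravity cuts (Levin, 1965; Newman, 1965). Taking a cut from an inexact proximal point goes back to Solodov and Svaiter (1999), and our proximal penalty is the norm, as in Ekeland (1974). We nest these tools across accuracies so that precise measurements are taken only where they are cheap. Our outer search follows the zeroth-order methods of Nemirovski and Yudin (1983) and Agarwal et al. (2013), with the gradient estimate of Flaxman et al. (2005).

## 2 THE MULTITASKING PRINCIPAL-AGENT PROBLEM

Norms are Euclidean unless marked. We write $B(b,r)$ for the closed ball of radius $r$ around $b$, and $B_r=B(0,r)$. A random vector $\xi$ is $\sigma$-subgaussian if $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Agent's Response.** An agent of type $\tau$ takes a hidden action $a$ at cost $c_\tau(a)$. The action generates a random signal $x\in\mathbb R^d$ and a random benefit $y$ for the principal. The linear contract $\beta$ pays $\langle\beta,x\rangle$. The agent maximizes expected pay minus cost, with a fixed measurable rule for ties. The *mean performance* $q(\beta)=\mathbb E[x\mid\beta]$ averages over types and noise.

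Adding an agent's optimality conditions under $\beta$ and $\beta'$, and averaging over types, shows that $q$ is *monotone*:
$$\langle q(\beta)-q(\beta'),\beta-\beta'\rangle\ge0. \tag{1}$$
This holds for all action sets, costs and signal distributions.

**Principal's Utility.** Her realized profit is $\pi=y-\langle\beta,x\rangle$, and her utility is $u(\beta)=\mathbb E[\pi\mid\beta]$.

**Interaction.** In each round $t=1,\dots,T$:

1. The principal chooses a contract $\beta_t$.
2. An agent is drawn independently from an unknown population and best responds.
3. The principal sees $x_t$ and $y_t$, and hence $\pi_t$.

We choose the unit of money so that the contracts of interest lie in $B_1$. The principal may experiment in $B_3$.

**Assumption 1.** *There is a known $H\ge1$ such that $\|q(\beta)\|\le H$ and $|u(\beta)|\le H$ on $B_3$. Given the past and $\beta_t$, both $x_t-q(\beta_t)$ and $\pi_t-u(\beta_t)$ are $H$-subgaussian.*

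The notation $\widetilde O$ hides powers of $\log(2dHLT/\delta)$, where $\delta$ is the failure probability and $L\ge1$ is a known Lipschitz constant, when one is assumed.

## 3 REGULARITY OF THE PRINCIPAL'S UTILITY

The principal knows a compact convex set $K\subseteq B_H$ of targets for mean performance. It may encode prior bounds on the optimum, or capacity constraints. We call the problem *regular* if every $z\in K$ equals $q(\beta_z)$ for some $\beta_z\in B_1$, and $u=U\circ q$ for an $H$-Lipschitz function $U$ that is concave on $K$. By (1), a regular problem satisfies the following weaker condition with $\zeta=0$.

**Condition 1** ($\zeta$-regularity). *There is a continuous concave $U:K\to[-H,H]$, and for each $z\in K$ a point $\beta_z\in B_1$, such that for all $\beta\in B_2$,*
$$\langle q(\beta)-z,\beta-\beta_z\rangle\ge-\zeta, \tag{2}$$
$$|u(\beta)-U(z)|\le H\|q(\beta)-z\|+\zeta. \tag{3}$$

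The principal knows $\zeta$, but not $q$, $U$ or $\beta_z$. With $U^*=\max_KU$, her regret is
$$\mathtt{Reg}=TU^*-\sum_{t\le T}u(\beta_t).$$
In a regular problem where $K$ contains the optimal performance, this is the regret against the best linear contract.

We now specialize to the model of Zuo (2024), with homogeneity removed. Efforts lie in $\mathbb R_+^d$, contracts are nonnegative, $\mathbb E[x\mid a]=a$, and $\mathbb E[y\mid a]=\langle\theta^*,a\rangle$. Each $c_\tau$ is convex and nondecreasing, with $c_\tau(0)=0$. Agents put no effort into unpaid tasks, which is automatic for strictly increasing costs. Define the population's cost and payment functions by
$$c(a)=\inf\{\mathbb E\,c_\tau(a_\tau):\mathbb E\,a_\tau=a\},\qquad P(a)=\frac{d}{ds}c(sa)\Big|_{s=1}.$$
The function $c$ is convex and nondecreasing. For identical agents it is their common cost.

**Assumption 2.** *The function $c$ is finite and differentiable along rays, and $P$ is convex. For scale, $\|\theta^*\|\le H$, and $P$ is $H$-Lipschitz on $\mathbb R^d_+\cap B_{2H}$. The set $K\subseteq\mathbb R^d_+$ contains $q(\beta^*)$ for an optimal contract $\beta^*$, and $c$ has a subgradient in $B_1$ at each point of $K$.*

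**Example 1.** If all costs are homogeneous of degree $k$, then so is $c$, and $P=kc$ is convex. More generally, let $c=\sum_j\varphi_j(g_j(a))$. Here each $g_j$ is convex, nondecreasing and homogeneous of degree one, and $\varphi_j(s)$ is $e^s-1$ or $s^{k_j}$ with $k_j\ge1$. Then $P=\sum_jg_j\varphi_j'(g_j)$ is convex. The optimal contract now depends on the unknown functions $g_j$ and need not be proportional to $\theta^*$.

Assumption 2 allows discontinuous responses. A very small random perturbation of the contract removes the discontinuities.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Implement each $\beta\in B_2$ by posting the positive part $(\beta+\xi/T)^+$, with $\xi$ uniform in $B_1$. Let $\bar q$ and $\bar u$ be the resulting mean performance and utility. Then $\bar q$ is monotone and $dHT$-Lipschitz. On $B_2$, the pair $(\bar q,\bar u)$ satisfies Assumption 1 and Condition 1 with $2H^2$ in place of $H$, with $\zeta=3H^2/\sqrt T$, and with $U(a)=\langle\theta^*,a\rangle-P(a)$. Moreover, $U^*\ge u(\beta^*)$.*

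*Proof.* Every type best responds, so for $\beta\ge0$,
$$q(\beta)\in\arg\max_{a\ge0}\ \langle\beta,a\rangle-c(a). \tag{4}$$
Extend $q$ and $u$ by $q(\beta)=q(\beta^+)$ and $u(\beta)=u(\beta^+)$. Then (4) holds for all $\beta$, because $\langle\beta,a\rangle\le\langle\beta^+,a\rangle$ with equality at $a=q(\beta^+)$. Hence $q$ and $\bar q$ are monotone. Optimality along the ray through $q(\beta)$ gives $\langle\beta,q(\beta)\rangle=P(q(\beta))$. Thus $u=U\circ q$ and $U^*\ge u(\beta^*)$.

Uniform distributions on two balls of radius $1/T$ with centers $\Delta$ apart have total variation distance at most $dT\Delta/2$. This gives the Lipschitz bound. By Hoeffding's lemma, the perturbation raises the subgaussian constants to at most $\sqrt2H$.

For $z\in K$, let $\beta_z\in B_1$ be a subgradient of $c$ at $z$. Write $\beta'=\beta+\xi/T$. By (4), $\langle q(\beta')-z,\beta'-\beta_z\rangle\ge0$. Averaging over $\xi$ gives (2) with error $2H/T$.

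It remains to prove (3). Let $\bar a=\bar q(\beta)$, and let $p=\mathbb E\langle\beta',q(\beta')\rangle=\mathbb EP(q(\beta'))$ be the expected payment. Then $p\ge P(\bar a)$ by Jensen's inequality, and $|p-\langle\beta,\bar a\rangle|\le H/T$. Put $s=T^{-1/2}$. Compare $q(\beta')$ with $(1+s)\bar a$ in (4), average, and use convexity of $c$:
$$c((1+s)\bar a)-c(\bar a)\ge(1+s)\langle\beta,\bar a\rangle-p\ge sp-2H/T.$$
By convexity along the ray and $P\ge0$, the left side is at most $sP((1+s)\bar a)\le s(P(\bar a)+H^2s)$. Hence $0\le p-P(\bar a)\le\zeta$, so $|\bar u(\beta)-U(\bar a)|\le\zeta$. Finally, $U$ is $2H$-Lipschitz on $\mathbb R_+^d\cap B_H$ and $U(0)=0$. This gives (3) and $|U|\le2H^2$ on $K$. ∎

**Remark 1.** Regularity does not require unbiased signals or a linear benefit. Suppose identical agents have $\mathbb E[x\mid a]=Ma$ for an unknown invertible matrix $M$, and produce a concave expected benefit $f(a)$. The expected payment is still $P(a)$. So $U(z)=(f-P)(M^{-1}z)$ is concave whenever $P$ is convex.

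## 4 STEERING HIDDEN ACTIONS: A RECURSIVE CUTTING-PLANE APPROACH

Inducing a target $z$ means finding a zero of the monotone map $q-z$. We treat the general problem. Let $\mathcal B\subset\mathbb R^d$ be a convex body of diameter at most 1. Let $F:\mathcal B\to\mathbb R^d$ be monotone and $L$-Lipschitz, with $\|F\|\le1$. Playing $\beta_t\in\mathcal B$ reveals $F(\beta_t)$ plus conditionally 1-subgaussian noise. Define
$$\operatorname{gap}(\beta)=\max_{w\in\mathcal B}\langle F(\beta),\beta-w\rangle\in[0,1].$$
For a sufficiently large absolute constant $c_0$, set
$$\ell=\lceil c_0\log(2dLT/\delta)\rceil,\qquad Q=d\ell^3,\qquad\Lambda=2Q,\qquad\Gamma=Q^2\ell^5.$$
Let $\phi_r(v)=\|v\|^2/(4r)$ for $\|v\|\le2r$, and $\phi_r(v)=\|v\|-r$ otherwise. This function is convex and 1-Lipschitz, and it is $\frac1{2r}$-strongly convex on $B_{2r}$.

---

**Algorithm 1: Recursive Steering**

For epochs $p=1,2,\dots$, call $\mathsf{Solve}(0,2^{-p},\ell)$ and play its output for $\Gamma4^p$ rounds.

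$\mathsf{Solve}(\Psi,\varepsilon,m)$, where $\Psi$ is a known convex function on $\mathbb R^d$:

1. If $\varepsilon\ge1$, return a minimizer of $\Psi$ over $\mathcal B$.
2. Set $\kappa=\varepsilon/\ell^2$ and $\Psi_0=\Psi$, and pick any $b_0\in\mathcal B$.
3. For stages $i=0,\dots,m-1$, with $r=2^{-i}$:
   - Set $\Psi_{i+1}=\Psi_i+\kappa\phi_r(\cdot-b_i)$ and $D_1=\mathcal B\cap B(b_i,r)$.
   - For $j=1,\dots,d\ell$:
     - Let $w_j$ be the centroid of $D_j$.
     - Let $\beta^j=\mathsf{Solve}(\Psi_{i+1}+2\Lambda\varepsilon\|\cdot-w_j\|,\ \Lambda\varepsilon,\ m+\ell)$.
     - Play $\beta^j$ for a *batch* of $\lceil\ell/\kappa^2\rceil$ rounds. Let $\widehat F_j$ be the average observation.
     - Set $g_j=\widehat F_j+s_j$, where $s_j\in\partial\Psi_{i+1}(w_j)$.
     - Set $D_{j+1}=\{w\in D_j:\langle g_j,w_j-w\rangle\ge0\}$.
   - Let $b_{i+1}$ be any point of the following set, or $b_i$ if the set is empty:
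$$Y=\Big\{v\in D_1:\ \langle g_j,w_j-v\rangle\ge\frac{\kappa\|w_j-v\|^2}{16r}-\frac{\kappa r}{512}\ \text{ for all }j\Big\}.$$
4. Return $b_m$.

---

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $n\le T$,*
$$\sum_{t\le n}\operatorname{gap}(\beta_t)\le180\,d\,\ell^{11/2}\sqrt n .$$

*Proof sketch.* A cut of accuracy $\varepsilon$ needs about $\varepsilon^{-2}$ samples, and the centroid $w_j$ may have a large gap. So the algorithm samples at $\beta^j$ instead, where the gap is $O(\Lambda\varepsilon)$. The norm penalty ensures that the measurement at $\beta^j$ still gives a valid cut through $w_j$, even though $\beta^j$ was found with much lower accuracy. A call makes at most $Q$ cuts, so its total gap satisfies
$$G(\varepsilon)\le Q\,G(\Lambda\varepsilon)+\widetilde O(Q\Lambda/\varepsilon).$$
Since $\Lambda=2Q$, this gives $G(\varepsilon)=\widetilde O(d^2/\varepsilon)$. Balancing against $\varepsilon n$ yields $\widetilde O(d\sqrt n)$. The full proof is in Appendix B. ∎

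**Corollary 1** (Steering). *Suppose that on $B_2$ the map $q$ is monotone and $L$-Lipschitz, and Assumption 1 holds. Let $z\in B_H$ satisfy (2) for some $\beta_z\in B_1$. There is a known $A=\widetilde O(Hd)$, with $A\ge3$, such that the principal can post contracts in $B_2$ that satisfy, with probability at least $1-\delta$,*
$$\sum_{t\le n}\|q(\beta_t)-z\|\le A\sqrt n+\zeta n\qquad\text{for all }n\le T.$$

*Proof.* Apply Theorem 1 to $F(w)=(q(4w)-z)/(2H)$ on $B_{1/2}$. With $A=1440Hd\ell^{11/2}$,
$$\sum_{t\le n}\max_{w\in B_2}\langle q(\beta_t)-z,\beta_t-w\rangle\le A\sqrt n .$$
Choose $w=\beta_z-e_t$, where $e_t$ is a unit vector in the direction of $q(\beta_t)-z$. By (2), the $t$-th term is at least $\|q(\beta_t)-z\|-\zeta$. ∎

Concavity plays no role in Corollary 1. It applies with $\zeta=0$ to every target in $q(B_1)$.

**Corollary 2** (Last iterate). *In the setting of Theorem 1, suppose the conditional law of each observation depends only on the point played. There is an algorithm, needing no horizon, whose played points satisfy, for every $t$,*
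$$\mathbb E\operatorname{gap}(\beta_t)=O\big(d\log^{11/2}(2dLt)/\sqrt t\big).$$

*Proof.* Split time into blocks of length $2n$, for $n=1,2,4,\dots$. In each block, wait for a number of rounds drawn uniformly from $\{0,\dots,n-1\}$. Then run Algorithm 1 for $n$ rounds with $\delta=1/(2n)$. In the other rounds of the block, replay a uniformly random point of the previous block's run, or any point in the first block.

A fixed round is the $j$-th step of the current run with probability at most $1/n$, and the law of the run does not depend on the wait. So its expected gap is at most the sum of the expected average gaps of the two runs. Theorem 1 bounds both. ∎

**Remark 2.** For $F(\beta)=\beta-\beta^\circ$ on a ball, with standard Gaussian noise, the problem is estimation of a Gaussian mean. The minimax expected gap in round $t\ge d$ is then $\Omega(\sqrt{d/t})$. Theorem 1 and Corollary 2 are therefore optimal up to a factor $\widetilde O(\sqrt d)$.

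## 5 LEARNING THE OPTIMAL CONTRACT

### 5.1 Upper Bound

Steering lets the principal evaluate $U$ at a target of her choice. Each new target restarts the steering, so she can afford only a few. She also cannot afford to evaluate a poor target precisely. The next lemma, proved in Appendix C, meets both constraints.

**Lemma 1.** *Let $h:K\to(0,\infty)$ be continuous and convex, with minimum $h^*$ and maximum at most $Rh^*$ for a known $R\ge2$. Let $J=\lceil\log_2(2R)\rceil$ and $\eta=1/(1248\,d^{5/2}J)$. There is a randomized search that makes $O(d^7\log^4(dR/\delta))$ queries and has the following property with probability at least $1-\delta$. If every answer $\widehat h(z)$ satisfies $|\widehat h(z)-h(z)|\le\eta h(z)$, then some queried point has $h(z)\le4h^*$. The errors may be adversarial.*

Assume $T\ge9$. Take $\eta$ from Lemma 1 with $R=\sqrt T$, and $A$ from Corollary 1. Use failure probability $\delta/(3T)$ in both, and put
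$$W=HA+2H\zeta\sqrt T+H\sqrt{2\log(6T^2/\delta)}.$$

---

**Algorithm 2: Search over Steered Targets**

Set $V=2H$. Repeat the following phase until round $T$.

1. Run the search of Lemma 1 on $h=V-U$, answering each query $z$ as follows.
   - Start a fresh steering run with target $z$.
   - After $n$ rounds of this run, let $\widehat h_n$ be $V$ minus its average realized profit.
   - Stop at the first $n$ with $W/\sqrt n\le\eta\widehat h_n/2$, and answer $\widehat h_n$.
2. Let $\widehat h_{\min}$ be the smallest answer of the phase. Replace $V$ by $V-\widehat h_{\min}/10$.

---

**Theorem 2.** *Suppose that on $B_2$ the map $q$ is monotone and $L$-Lipschitz, and that Assumption 1 and Condition 1 hold there. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathtt{Reg}=\widetilde O\big(H^2d^7\sqrt T+Hd^6\zeta T\big),\qquad\sum_{t\le T}\operatorname{dist}(q(\beta_t),K)\le\widetilde O\big(Hd^{9/2}\sqrt T\big)+\zeta T .$$

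*Proof.* At most $T$ steering runs and $T$ searches begin. With probability at least $1-\delta$, all of them satisfy their guarantees, and the profit noise sums to at most $H\sqrt{2n\log(6T^2/\delta)}$ in absolute value on every interval of $n$ rounds. We work on this event. By (3) and Corollary 1, the first $n$ rounds of a run with target $z$ satisfy
$$\sum|u(\beta_t)-U(z)|\le W\sqrt n,\qquad|\widehat h_n-h(z)|\le W/\sqrt n. \tag{5}$$
When the run stops, $|\widehat h_n-h(z)|\le\eta\widehat h_n/2$. Hence $|\widehat h_n-h(z)|\le\eta h(z)$, as Lemma 1 requires.

*Number of runs.* We claim that every phase begins with $h^*=V-U^*\ge3H/\sqrt T$. This holds in the first phase, where $h^*\ge H$. Suppose it holds in a phase that is completed.

Since $V$ only decreases, $h\le3H$, so Lemma 1 applies. It gives $h^*/2\le\widehat h_{\min}\le5h^*$. The next value of $h^*$ therefore lies between $\widehat h_{\min}/10$ and $0.95h^*$. The stopping rule gives $\widehat h_{\min}\ge2W/(\eta\sqrt T)\ge30H/\sqrt T$, which proves the claim. Since $h^*$ falls geometrically, there are $O(\log T)$ phases, and $S=\widetilde O(d^7)$ runs in total.

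*Regret of a run.* If $W/\sqrt n\le\eta h(z)/4$, then $\widehat h_n\ge h(z)/2$ by (5), and the run stops. So a run that reaches $n\ge2$ rounds has $h(z)<4W/(\eta\sqrt{n-1})$, and hence $nh(z)\le6W\sqrt n/\eta$. This also holds for $n=1$, since $h\le3H\le W$. Because $U^*-U(z)\le h(z)$, (5) bounds the regret of the run by $7W\sqrt n/\eta$.

The lengths of the runs sum to $T$. By Cauchy–Schwarz, $\mathtt{Reg}\le7W\sqrt{ST}/\eta=\widetilde O(d^6W\sqrt T)$. Every target lies in $K$, so the distances to $K$ sum to at most $A\sqrt{ST}+\zeta T$. ∎

**Corollary 3.** *Under Assumptions 1 and 2, the principal can post nonnegative contracts such that, with probability at least $1-\delta$,*
$$\sum_{t\le T}\big(u(\beta^*)-u(\beta_t)\big)=\widetilde O(H^4d^7\sqrt T).$$
*She needs to know only $K$, $H$, $T$ and $\delta$. No continuity of the agents' responses is required.*

*Proof.* Apply Theorem 2 to the pair $(\bar q,\bar u)$ of Proposition 1. By Azuma's inequality, the total utility of the perturbed contracts is within $O(H\sqrt{T\log(2/\delta)})$ of the corresponding total of $\bar u$. ∎

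### 5.2 Lower Bound

The rate $\sqrt T$ is already necessary for a known quadratic cost, as Zuo (2024) observes using Shamir (2013). Polynomial dependence on $d$ fails if we assume only that each agent is regular.

**Proposition 2.** *Let $d$ be even, $\theta^*=\mathbf 1$, and $T\le0.1e^{d/80000}$. For every algorithm that posts nonnegative contracts, there is a population on which its expected regret against $\sup_{\beta\ge0}u(\beta)$ is at least $T/100$. The population has two equally likely types, whose costs are convex, nondecreasing, and homogeneous of degrees 2 and 4. This holds even if types and efforts are observed exactly.*

The proof is in Appendix D.

## 6 CONCLUSION

Best responses are monotone, and monotonicity lets a principal control mean performance at a cumulative cost of order $\sqrt T$. Contract design is therefore learnable at the rate $\sqrt T$, with polynomial dependence on the number of tasks, for regular populations.

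Several questions remain. The optimal dimension factor for steering lies between $\sqrt d$ and $d$, up to logarithms, and the factor $d^7$ for learning is probably far from optimal. Our constants are large, and we have counted rounds rather than running time. We also need a known set of attainable targets, and room to experiment around the contracts that attain them.

## References

Agarwal, A., Foster, D., Hsu, D., Kakade, S., and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*

Ai, R., Simchi-Levi, D., and Zhong, H. (2026). Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.

Alacaoglu, A. (2026). How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380.

Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.

Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., and Varvitsiotis, A. (2026). Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373.

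Besbes, O. and Zeevi, A. (2012). Blind network revenue management. *Oper. Res.*

Chen, L. and Luo, L. (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*.

Chen, Y., Chen, Z., Deng, X., and Huang, Z. (2024). Are bounded contracts learnable and approximately optimal? *EC*.

Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.*

Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting. *SODA*.

Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*

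Ho, C.-J., Slivkins, A., and Vaughan, J. W. (2014). Adaptive contract design for crowdsourcing markets. *EC*.

Holmström, B. (1979). Moral hazard and observability. *Bell J. Econ.*

Holmström, B. and Milgrom, P. (1991). Multitask principal–agent analyses. *J. Law Econ. Organ.*

Kim, J.-H. and Alacaoglu, A. (2026). Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257.

Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*

Miao, S. and Wang, Y. (2024). Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

Myerson, R. (1981). Optimal auction design. *Math. Oper. Res.*

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Newman, D. J. (1965). Location of the maximum on unimodal surfaces. *J. ACM*.

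Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*

Roth, A., Ullman, J., and Wu, Z. S. (2016). Watch and learn: Optimizing from revealed preferences feedback. *STOC*.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.

Singla, S. and Wang, Y. (2024). Bandit sequential posted pricing via half-concavity. arXiv:2312.12794.

Solodov, M. and Svaiter, B. (1999). A hybrid projection-proximal point algorithm. *J. Convex Anal.*

Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., and Jordan, M. I. (2023). The sample complexity of online contract design. *EC*.

Zuo, S. (2024). Learning under moral hazard with instrumental regression and generalized method of moments. arXiv:2405.20642.

# Supplementary Materials

## A CONCENTRATION AND GEOMETRIC TOOLS

**Fact 1** (Azuma; Pinelis, 1994). An average of $n$ conditionally $\sigma$-subgaussian scalars exceeds $s$ in absolute value with probability at most $2e^{-ns^2/(2\sigma^2)}$. The same bound holds for the norm of an average of $n$ independent centered vectors of norm at most $\sigma$.

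**Fact 2** (Grünbaum, 1960). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume.

**Fact 3** (Grötschel et al., 1988, Chapter 3). Every convex body $K\subset\mathbb R^d$ lies in an ellipsoid of volume at most $d^d\operatorname{vol}K$. For $g\ne0$ and $\|v\|\le1/(2d)$, the set $\{z\in B_1:\langle g,z-v\rangle\le0\}$ lies in an explicit ellipsoid of volume at most $e^{-c_1/d}\operatorname{vol}B_1$. Here $c_1>0$ is an absolute constant.

## B PROOF OF THEOREM 1

For a convex function $\Psi$ on $\mathbb R^d$, define
$$\Phi_\Psi(\beta,w)=\langle F(\beta),\beta-w\rangle+\Psi(\beta)-\Psi(w).$$
Call $v\in\mathcal B$ a *solution for $\Psi$* if $\Phi_\Psi(v,w)\le0$ for all $w\in\mathcal B$. A solution exists by Brouwer's theorem, applied to the map
$$v\mapsto\arg\min_{w\in\mathcal B}\big\{\langle F(v),w\rangle+\Psi(w)+\tfrac12\|w-v\|^2\big\}.$$
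Fix a choice of solution for each $\Psi$. Within a call of $\mathsf{Solve}$, let $v_i$ be the solution for $\Psi_i$.

**Parameters.** An epoch $p$ that begins by round $T$ has $2^p\le2\sqrt T$, so $p\le\ell$. Each level of recursion multiplies $\varepsilon$ by $\Lambda\ge4$ and adds $\ell$ to $m$. Hence every call with $\varepsilon<1$ has $\ell\le m\le\ell^2$ and $\kappa\ge1/(2\ell^2\sqrt T)$. For $c_0$ large enough, every such call satisfies
$$(2/3)^\ell\le\frac{2^{-13}\kappa}{L\sqrt d}. \tag{6}$$

In every call, $\Psi$ is $3\varepsilon$-Lipschitz. This is true at the top level, where $\Psi=0$. Within a call, the stages add at most $m\kappa\le\varepsilon$ to the Lipschitz constant. The function passed to a recursive call therefore has constant at most $4\varepsilon+2\Lambda\varepsilon\le3\Lambda\varepsilon$.

**The good event.** For each batch, consider the $d$ coordinate directions and the unit direction of $w_j-v_{i+1}$, if this vector is nonzero. All are determined before the batch begins. By Fact 1, the component of $\widehat F_j-F(\beta^j)$ in a given direction exceeds $2^{-11}\kappa$ in absolute value with probability at most $2\exp(-2^{-23}\ell)$.

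At most $T$ batches finish by round $T$. So for large $c_0$, with probability at least $1-\delta$, none of these deviations occurs. The rest of the proof is deterministic on this event.

**Lemma 2.** *The output $\beta$ of every call $\mathsf{Solve}(\Psi,\varepsilon,m)$ that finishes by round $T$ satisfies*
$$\Phi_\Psi(\beta,w)\le\varepsilon\|\beta-w\|+6L2^{-m}\qquad\text{for all }w\in\mathcal B, \tag{7}$$
*and $\operatorname{gap}(\beta)\le5\varepsilon$.*

*Proof.* We use induction from the bottom of the recursion. If $\varepsilon\ge1$, both claims hold because $\|F\|\le1$ and $\beta$ minimizes $\Psi$.

Let $\varepsilon<1$. We show that $\|v_i-b_i\|\le2^{-i}$ for all $i\le m$. This holds for $i=0$ because $\mathcal B$ has diameter at most 1. Assume it for some $i<m$, and write $r=2^{-i}$, $v=v_{i+1}$ and $\Psi'=\Psi_{i+1}$.

*Step 1: $v\in D_1$.* Adding $\Phi_{\Psi_i}(v_i,v)\le0$ and $\Phi_{\Psi'}(v,v_i)\le0$ gives
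$$\langle F(v)-F(v_i),v-v_i\rangle+\kappa\phi_r(v-b_i)-\kappa\phi_r(v_i-b_i)\le0 .$$
The first term is nonnegative, and $\phi_r$ is strictly increasing in the norm. Hence $\|v-b_i\|\le\|v_i-b_i\|\le r$.

*Step 2: growth around $v$.* Let $\chi(w)=\langle F(v),w-v\rangle+\Psi'(w)-\Psi'(v)$. This convex function is nonnegative on $\mathcal B$ and vanishes at $v$. It is $\frac\kappa{2r}$-strongly convex on $B(b_i,2r)$, which contains $B(v,r)$. It is also nondecreasing along segments in $\mathcal B$ that start at $v$. Therefore
$$\chi(w)\ge\frac\kappa{4r}\min\{\|w-v\|,r\}^2\qquad\text{for all }w\in\mathcal B. \tag{8}$$

*Step 3: $v\in Y$.* Fix $j$, and put $\gamma=6L2^{-m-\ell}$. Apply (7) to the recursive call that returned $\beta^j$, with $w=w_j$. The penalty contributes $2\Lambda\varepsilon\|\beta^j-w_j\|$, and the error term takes away half of this. So
$$\langle F(\beta^j),w_j-\beta^j\rangle+\Psi'(w_j)-\Psi'(\beta^j)\ge\Lambda\varepsilon\|\beta^j-w_j\|-\gamma .$$
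By monotonicity of $F$,
$$\langle F(\beta^j),\beta^j-v\rangle+\Psi'(\beta^j)-\Psi'(v)\ge\chi(\beta^j).$$
Add these inequalities and use $\langle s_j,w_j-v\rangle\ge\Psi'(w_j)-\Psi'(v)$:
$$\langle F(\beta^j)+s_j,\ w_j-v\rangle\ge\Lambda\varepsilon\|\beta^j-w_j\|+\chi(\beta^j)-\gamma. \tag{9}$$

Let $\Delta=\|w_j-v\|$. Both points lie in $D_1$, so $\Delta\le2r$. If $\|\beta^j-w_j\|\ge\Delta/2$, the first term on the right of (9) is at least $\kappa\Delta/2\ge\kappa\Delta^2/(16r)$. Otherwise $\|\beta^j-v\|\ge\Delta/2$, and (8) gives $\chi(\beta^j)\ge\kappa\Delta^2/(16r)$.

By (6), $\gamma\le\kappa r/1024$. Replacing $F(\beta^j)$ by $\widehat F_j$ changes the left side of (9) by at most $2^{-11}\kappa\Delta\le\kappa r/1024$. Thus
$$\langle g_j,w_j-v\rangle\ge\frac{\kappa\Delta^2}{16r}-\frac{\kappa r}{512},$$
and $v\in Y$.

*Step 4: $Y$ has diameter at most $r/2$.* Suppose $v',v''\in Y$ are more than $r/2$ apart, and let $\bar v\in D_1$ be their midpoint. For every $j$, the average of $\|w_j-v'\|^2$ and $\|w_j-v''\|^2$ exceeds $r^2/16$. Averaging the two defining inequalities gives
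$$\langle g_j,w_j-\bar v\rangle>\frac{\kappa r}{256}-\frac{\kappa r}{512}=\frac{\kappa r}{512}.$$
In particular, every $g_j$ is nonzero. Also $\|g_j\|\le1+\sqrt d+4\varepsilon\le6\sqrt d$.

Let $\lambda=2^{-13}\kappa/\sqrt d$. The set $\bar v+\lambda(D_1-\bar v)$ lies in $D_1$ and within distance $2r\lambda$ of $\bar v$. Since $6\sqrt d\cdot2r\lambda<\kappa r/512$, it survives all $d\ell$ cuts. Fact 2 then gives $\lambda^d<(2/3)^{d\ell}$, contradicting (6).

Steps 3 and 4 give $\|v_{i+1}-b_{i+1}\|\le r/2$, which completes the induction on $i$.

*Step 5: the output.* The function $\Psi_m-\Psi$ is $\varepsilon$-Lipschitz, so $\Phi_\Psi(v_m,w)\le\varepsilon\|v_m-w\|$ for all $w\in\mathcal B$. The map $\beta\mapsto\Phi_\Psi(\beta,w)-\varepsilon\|\beta-w\|$ has Lipschitz constant at most $L+1+4\varepsilon\le6L$ on $\mathcal B$. Since $\|b_m-v_m\|\le2^{-m}$, (7) follows. Finally, (7), (6) and the Lipschitz bound on $\Psi$ give $\operatorname{gap}(b_m)\le4\varepsilon+6L2^{-\ell}\le5\varepsilon$. ∎

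**Lemma 3.** *The rounds up to $T$ that are played during a call with accuracy $\varepsilon$, including its recursive calls, have total gap at most $40\Gamma/\varepsilon$.*

*Proof.* No rounds are played if $\varepsilon\ge1$. Otherwise the call makes at most $md\ell\le Q$ recursive calls. Each is followed by a batch of at most $2\ell^5/\varepsilon^2$ rounds. The point played in that batch is the output of a finished call, so its gap is at most $5\Lambda\varepsilon$ by Lemma 2. By induction, the total is at most
$$Q\Big(\frac{40\Gamma}{\Lambda\varepsilon}+\frac{10\Lambda\ell^5}{\varepsilon}\Big)=\frac{20\Gamma}\varepsilon+\frac{20\Gamma}\varepsilon. \qquad∎$$

*Proof of Theorem 1.* By Lemmas 2 and 3, epoch $p$ has total gap at most
$$40\Gamma2^p+5\cdot2^{-p}\cdot\Gamma4^p=45\Gamma2^p.$$
If round $n$ lies in epoch $p\ge2$, then $n\ge\Gamma4^{p-1}$, and the total gap up to round $n$ is at most $90\Gamma2^p\le180\sqrt{\Gamma n}$. If round $n$ lies in the first epoch, the total is at most $\min\{n,90\Gamma\}\le\sqrt{90\Gamma n}$. Since $\sqrt\Gamma=d\ell^{11/2}$, the theorem follows. ∎

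## C PROOF OF LEMMA 1

If $K$ is a point, query it. Otherwise, by passing to its affine hull, we may assume that $K$ is a convex body. Put
$$s=\frac1{2dJ},\qquad r=\frac s{13\sqrt d},\qquad I=\lceil c_1^{-1}d^2\log(2dR)\rceil,\qquad n=\lceil8\eta^{-2}\log(2I/\delta)\rceil .$$
Note that $\eta=r/(48d)$.

**The search.** Start with the ellipsoid around $K$ from Fact 3, and perform $I$ steps. In each step, use affine coordinates in which the current ellipsoid is $B_1$. Let $\mathcal C_j=\{z:\|z\|_1\le js\}$ for $0\le j\le J$.

- If some vertex $v$ of $\mathcal C_J$ lies outside $K$, choose $\widehat g\ne0$ with $\langle\widehat g,z-v\rangle\le0$ for all $z\in K$.
- Otherwise, query the vertices of every $\mathcal C_j$, and let $\widehat M_j$ be the largest answer for $\mathcal C_j$. Choose $j<J$ with $\widehat M_{j+1}\le2\widehat M_j$, or $j=0$ if there is none. Let $v$ be a vertex of $\mathcal C_j$ attaining $\widehat M_j$. Draw independent uniform unit vectors $\xi_1,\dots,\xi_n$, and set
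$$\widehat g=\frac d{rn}\sum_{i\le n}\widehat h(v+r\xi_i)\,\xi_i .$$

In both cases $\|v\|\le1/(2d)$. If $\widehat g\ne0$, replace the ellipsoid by the one that Fact 3 gives for $\{z\in B_1:\langle\widehat g,z-v\rangle\le0\}$. The number of queries is $O(I(dJ+n))=O(d^7\log^4(dR/\delta))$.

**One step.** Suppose all answers have relative error at most $\eta$, and consider a step of the second kind. A suitable index $j$ exists. Otherwise $\widehat M_J>2^J\widehat M_0\ge2R(1-\eta)h^*$, which exceeds the largest possible answer $(1+\eta)Rh^*$.

Let $M=h(v)$. A convex function attains its maximum over a polytope at a vertex, so
$$h\le\frac{2(1+\eta)}{1-\eta}M\le3M\qquad\text{on }\mathcal C_{j+1}\supseteq B(v,13r).$$
Since $h>0$, all subgradients of $h$ on $B(v,r)$ have norm at most $3M/(12r)=M/(4r)$.

Let $X$ be uniform in $B(v,r)$, and let $g=\mathbb E\nabla h(X)$. By the divergence theorem, $g=\frac dr\mathbb E[h(v+r\xi_1)\xi_1]$. Average the subgradient inequality at $X$ and use $\mathbb Eh(X)\ge M$. This gives, for all $z\in K$,
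$$h(z)\ge M+\langle g,z-v\rangle-\mathbb E\langle\nabla h(X),X-v\rangle\ge\tfrac34M+\langle g,z-v\rangle .$$

The errors in the answers change $\widehat g$ by at most $3\eta Md/r=M/16$. With exact answers, $\widehat g-g$ would be an average of $n$ independent centered vectors of norm at most $6Md/r$. By Fact 1, this average has norm at most $M/16$, except with probability $2e^{-n\eta^2/8}\le\delta/I$. Outside this exception, $\|\widehat g-g\|\le M/8$, and so
$$\langle\widehat g,z-v\rangle\le h(z)-M/2\qquad\text{for all }z\in K\cap B_1. \tag{10}$$

**Conclusion.** Exclude the exceptions of all $I$ steps, which have total probability at most $\delta$. Suppose every queried point has $h>4h^*$, and let $Z=\{z\in K:h(z)\le2h^*\}$. The right side of (10) is negative on $Z$. So, by induction, every step has $\widehat g\ne0$ and keeps $Z$ inside the ellipsoid.

If $z^*$ minimizes $h$, convexity gives $Z\supseteq z^*+(K-z^*)/R$. Hence
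$$R^{-d}\operatorname{vol}K\le e^{-c_1I/d}\,d^d\operatorname{vol}K\le(2R)^{-d}\operatorname{vol}K,$$
a contradiction. ∎

## D PROOF OF PROPOSITION 2

Let $S\subset\mathbb R_+^d$ be a downward-closed convex body. Write $\|a\|_S=\inf\{t>0:a\in tS\}$ and $N=\max_{a\in S}\langle\beta,a\rangle$. An agent with cost $\|a\|_S^k/k$ responds to $\beta\ge0$ with effort $N^{1/(k-1)}a'$, where $a'\in S$ attains $N$. The principal earns
$$N^{1/(k-1)}\big(\langle\mathbf 1,a'\rangle-N\big). \tag{11}$$

Draw independent uniform signs $\sigma_1,\dots,\sigma_{d/2}$, and let
$$s=(1+\sigma_1,\,1-\sigma_1,\,\dots,\,1+\sigma_{d/2},\,1-\sigma_{d/2}).$$
The first type has $k=4$ and $S=[0,1/d]^d$. For this type, $N$ equals $\mu:=\langle\mathbf 1,\beta\rangle/d$. The second type has $k=2$, and its set $S$ is the convex hull of
$$[0,1/d]^d,\qquad\{a\ge0:\|a\|\le1/(2\sqrt d)\},\qquad\{a:0\le a\le0.99\,s/d\}.$$
For this type,
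$$N=\max\big\{\mu,\ \|\beta\|/(2\sqrt d),\ 0.99\langle s,\beta\rangle/d\big\}.$$
Call $\beta\ne0$ *revealing* if the third term attains the maximum. At any other contract, the set of best responses does not depend on $s$, and we break ties independently of $s$.

**A good contract.** Let $\beta$ tend to $s/4$ through strictly positive vectors. By (11), the sum of the profits from the two types tends to
$$\tfrac34\cdot4^{-1/3}+0.495^2>0.717.$$

**Non-revealing contracts.** Suppose first that $\mu\ge\|\beta\|/(2\sqrt d)$. Then the sum of the profits is at most $(\mu^{1/3}+\mu)(1-\mu)$, which is negative for $\mu>1$. On $[0,1]$, the tangent at $\mu=0.343$ gives $\mu^{1/3}\le0.467+0.68\mu$. So the sum is at most
$$\max_\mu\,(0.467+1.68\mu)(1-\mu)=2.147^2/6.72<0.69.$$
If instead $\mu<\|\beta\|/(2\sqrt d)$, the second type has $\langle\mathbf 1,a'\rangle\le1/2$. The sum is then at most $\frac34\cdot4^{-1/3}+\frac1{16}<0.69$. In both cases the regret in that round is at least $(0.717-0.69)/2=0.0135$.

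**Revealing contracts are hard to find.** If $\beta$ is revealing, then
$$\langle s-\mathbf 1,\beta\rangle\ge0.01\langle s,\beta\rangle\ge\sqrt d\,\|\beta\|/200 .$$
The left side equals $\sum_i\sigma_i(\beta_{2i-1}-\beta_{2i})$. Since $\beta\ge0$, the squared coefficients sum to at most $\|\beta\|^2$. By Hoeffding's inequality, a fixed contract is revealing with probability at most $e^{-d/80000}$.

Fix the algorithm's randomness and the sequence of types. Run the algorithm on the population with the third set removed, so that its $T$ contracts do not depend on $s$. With probability at least $0.9$ over $s$, none of them is revealing, and the run on the true population is then identical.

Regret is nonnegative in every round. The expected regret, averaged over $s$, is therefore at least $0.9\cdot0.0135\,T>T/100$, and some $s$ attains this bound. ∎
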